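# A SHORT CONVERGENCE PROOF FOR THE PARALLEL VARIABLE METRIC ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A simplified proof is given of Straeter's convergence theorem for the parallel variable metric algorithm. The theorem concerns a strongly positive quadratic functional on a real separable Hilbert space, minimized with exact line searches. The minimum is reached in one cycle if the degree of parallelism equals the dimension and no correction in that cycle is skipped. In any dimension, the iterates converge if the metrics are uniformly strongly positive, and this condition holds if the initial metric lies above or below the inverse Hessian. Everything needed about the metrics is read from one splitting of a vector into two parts. A standard descent estimate then completes the proof. An example shows that the hypotheses cannot simply be omitted.

## INTRODUCTION

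The parallel variable metric (PVM) algorithm of Straeter (ref. 1) samples $p$ gradients at once, makes $p$ symmetric rank-one corrections to a metric, and then searches along one line. For a strongly positive quadratic functional with Hessian $A$ and exact line searches, the main result of reference 1 (theorems 9 and 10 and the corollary to theorem 10) has three parts:

1. If the space has dimension $p$ and none of the first $p$ corrections is skipped, one cycle locates the minimum.
2. If the metrics are uniformly strongly positive, the iterates converge to the location of the minimum.
3. The iterates also converge if the initial metric satisfies $V^{(0)}\ge A^{-1}$ or $V^{(0)}\le A^{-1}$.

The original proof develops two separate chains of results about the metrics. One shows that later corrections preserve earlier secant equations, as in the usual textbook treatment (ref. 2, theorem 6.1). The other uses the Cauchy-Schwarz inequality to show that the metrics are monotone, following the serial theory (refs. 3 and 4).

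Shorter arguments have since been given for matrices, in terms of the error $E$ of the approximation. Rodomanov and Nesterov (ref. 5, theorem 3.5) obtain finite termination from the growth of the null space of $E$. In a separate computation (ref. 5, lemma 2.2) they factor the new error as $P^*EP$ to show that it remains positive semidefinite. The opposite bound follows from the sign of the correction (ref. 6, lemma 3.2), or both bounds can be obtained from a square root of $E$ (ref. 7, lemma 1). These arguments carry over to the PVM algorithm. With the sign-reversed case and a descent estimate added, they form the simplest earlier proof known to the writer.

The purpose of this paper is to replace these separate verifications by one observation (theorem 1). A correction erases the error along the sampled gradient difference and changes nothing on a complementary hyperplane. Part 1 follows by looking at the range of the error. Both bounds for part 3, under both orderings, follow at once by looking at its quadratic form. No operator product is expanded, no square root is taken, and no secant equations are carried through an induction.

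The ingredients are classical, and only their arrangement is offered as a contribution. The splitting is Lagrange's step in the reduction of a quadratic form. It underlies Wedderburn's rank-reduction formula (ref. 8), the shorted operator of Krein and of Anderson and Trapp (ref. 9), and the factorization $P^*EP$. The range argument is dual to the null-space argument of reference 5. Part 2 is proved by the standard comparison of an exact search with a fixed step (ref. 10, section 9.3), and no novelty is claimed for that step.

## SYMBOLS

| Symbol | Meaning |
|---|---|
| $A$ | Hessian of the quadratic functional |
| $E_j$ | error of the metric, $V_j-A^{-1}$ |
| $g$ | gradient of $J$ |
| $H$ | real separable Hilbert space with inner product $(\cdot,\cdot)$ |
| $J$ | functional to be minimized |
| $m,M,m_0,M_0,\alpha,\beta$ | positive constants |
| $p$ | degree of parallelism |
| $r_j,\ \tau_j$ | residual vector and coefficient of the $j$th correction |
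| $s_n$ | search direction in cycle $n$ |
| $V_j,\ V^{(n)}$ | metric after $j$ corrections and after $n$ cycles |
| $x^n,\ \tilde x$ | $n$th iterate and location of the minimum |
| $\sigma_j,\ y_j$ | basis vector and corresponding gradient difference |

For self-adjoint operators, $C\le D$ means $(u,Cu)\le(u,Du)$ for all $u\in H$. An operator $C$ is called *semidefinite* if $C\ge0$ or $C\le0$.

## PARALLEL VARIABLE METRIC (PVM) ALGORITHM

Choose a starting point $x^1$ and a self-adjoint operator $V_0=V^{(0)}$ with $m_0I\le V_0\le M_0I$. Let $\sigma_1,\sigma_2,\ldots$ be a Schauder basis of $H$, repeated cyclically if the dimension is finite. Cycle $n$ consists of three steps.

**Step 1.** For $j=(n-1)p+1,\ldots,np$, form in parallel
$$y_j=g(x^n+\sigma_j)-g(x^n)$$

**Step 2.** For the same values of $j$, in order, set
$$r_j=V_{j-1}y_j-\sigma_j,\qquad V_ju=V_{j-1}u+\tau_j(r_j,u)\,r_j\quad(u\in H)\tag{1}$$
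Here $\tau_j=-1/(r_j,y_j)$ if $(r_j,y_j)\ne0$. Otherwise $\tau_j=0$, and the correction is said to be skipped. Put $V^{(n)}=V_{np}$.

**Step 3.** Let $s_n=-V^{(n)}g(x^n)$, and let $x^{n+1}$ minimize $J$ on the line $x^n+hs_n$.

Writing out $V_{j-1}$ in equation (1) gives equations (1) to (4) of reference 1, so the algorithm is the same. Each $V_j$ is self-adjoint, since each correction is. The computation is regarded as stopping only at a zero of the gradient, which for the functionals considered here is $\tilde x$.

A *strongly positive quadratic functional* (SPQF) has the form
$$J(x)=J^0+(b,x)+\tfrac12(x,Ax)$$
where $A$ is self-adjoint and $mI\le A\le MI$. Its gradient is $g(x)=Ax+b$, and $\tilde x=-A^{-1}b$. Thus
$$y_j=A\sigma_j,\qquad x-\tilde x=A^{-1}g(x)\tag{2}$$

One standard fact of operator theory is used. If $C$ is self-adjoint and $\alpha I\le C\le\beta I$ with $\alpha>0$, then $\|C\|\le\beta$ and $C$ is invertible with $\beta^{-1}I\le C^{-1}\le\alpha^{-1}I$.

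## PROPERTIES OF THE $V^{(n)}$ OPERATORS

Throughout this section $J$ is an SPQF and $E_j=V_j-A^{-1}$. By equations (1) and (2), $r_j=E_{j-1}y_j$.

**Theorem 1:** Suppose $\tau_j\ne0$, and write $E$, $r$, $y$ for $E_{j-1}$, $r_j$, $y_j$. Then every $u\in H$ can be split as $u=v+ty$, with $t$ real, so that
$$E_ju=Ev,\qquad (y,Ev)=0\tag{3}$$

**Proof:** Since $(r,y)\ne0$, choose $t$ so that $v=u-ty$ is orthogonal to $r$. The correction in equation (1) sends $v$ to $0$ and sends $y$ to $-r=-Ey$. Hence $E_jv=Ev$ and $E_jy=0$, so $E_ju=Ev$. Also $(y,Ev)=(r,v)=0$. ∎

**Corollary 1:** If $\tau_1,\ldots,\tau_k$ are nonzero, the range of $E_k$ is orthogonal to $y_1,\ldots,y_k$.

**Proof:** By equations (3), for each $j\le k$ the range of $E_j$ lies in the range of $E_{j-1}$ and is orthogonal to $y_j$. The range of $E_k$ lies in all of these ranges. ∎

**Corollary 2:** If $E_0$ is semidefinite, then $(u,V_ju)$ lies between $(u,A^{-1}u)$ and $(u,V_0u)$ for all $j$ and all $u\in H$.

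**Proof:** Suppose $E=E_{j-1}$ is semidefinite. If $\tau_j\neq0$, equations (3) give
$$(u,E_ju)=(v,Ev),\qquad (u,Eu)=(v,Ev)+t^2(y,Ey)$$
The last two summands cannot have opposite signs, so $(u,E_ju)$ lies between $0$ and $(u,Eu)$. This is also true if $\tau_j=0$, since then $E_j=E$. In particular $E_j$ is again semidefinite. By induction, $(u,E_ju)$ lies between $0$ and $(u,E_0u)$. Now add $(u,A^{-1}u)$. ∎

## CONVERGENCE RESULTS

The three parts of the main result are proved in turn.

**Theorem 2:** If $J$ is an SPQF, $\dim H=p<\infty$, and $\tau_1,\ldots,\tau_p$ are nonzero, then $x^2=\tilde x$.

**Proof:** The vectors $y_j=A\sigma_j$, $j=1,\ldots,p$, span $H$, so $E_p=0$ by corollary 1. Therefore $s_1=-A^{-1}g(x^1)=\tilde x-x^1$, and the line searched in step 3 passes through $\tilde x$. ∎

**Theorem 3:** If $J$ is an SPQF and $\alpha I\le V^{(n)}\le\beta I$ for all $n$, with $\alpha>0$, then $\|x^n-\tilde x\|\to0$.

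**Proof:** Write $g=g(x^n)$. Then $(g,s_n)\le-\alpha\|g\|^2$ and $\|s_n\|\le\beta\|g\|$. The exact search does at least as well as the step $h=\alpha/(M\beta^2)$, so
$$J(x^{n+1})\le J(x^n)+h(g,s_n)+\tfrac12Mh^2\|s_n\|^2\le J(x^n)-\tfrac12h\alpha\|g\|^2\tag{4}$$
The values $J(x^n)$ are nonincreasing and bounded below, so their successive differences tend to zero. Hence $g(x^n)\to0$, and $x^n-\tilde x=A^{-1}g(x^n)\to0$. ∎

**Corollary 3:** If $J$ is an SPQF and either $V^{(0)}\ge A^{-1}$ or $V^{(0)}\le A^{-1}$, then $\|x^n-\tilde x\|\to0$.

**Proof:** By corollary 2, theorem 3 applies with $\alpha=\min(m_0,1/M)$ and $\beta=\max(M_0,1/m)$. ∎

This completes the proof of the main result. Theorem 3 and corollary 3 hold in finite or infinite dimension, for every $p$, and whether or not corrections are skipped.

The same estimate also gives the result of reference 1 for convex functions (theorem 11 there). The monotonicity condition imposed there on the Hessian is not needed.

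**Theorem 4:** Let $H$ be finite dimensional, and let $J$ be twice differentiable with $mI\le J''(x)\le MI$ for all $x$. If $\alpha I\le V^{(n)}\le\beta I$ for all $n$, with $\alpha>0$, then $x^n$ converges to the location of the minimum.

**Proof:** The lower bound on $J''$ makes $J$ coercive and strictly convex, so a unique minimizer $\tilde x$ exists. Inequality (4) holds by Taylor's theorem, and $g(x^n)\to0$ as before. The mean value theorem gives $m\|x-\tilde x\|^2\le(g(x),x-\tilde x)$. Hence $\|x^n-\tilde x\|\le\|g(x^n)\|/m\to0$. ∎

## EXAMPLE PROBLEMS AND RESULTS

In both examples $H=\mathbb R^3$, $p=3$, and the $\sigma_j$ are the coordinate vectors.

The first example is the quadratic test function of reference 1,
$$J(\xi_1,\xi_2,\xi_3)=\xi_1^2-2\xi_1\xi_2+2\xi_2^2+5\xi_3^2$$
with $V^{(0)}=I$. Here $E_0$ is nonsingular and indefinite. Table 1 shows its range shrinking to zero as described in corollary 1.

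TABLE 1.- RANGE OF THE ERROR DURING THE FIRST CYCLE

| $j$ | $y_j$ | $r_j$ | $(r_j,y_j)$ | Range of $E_j$ |
|---|---|---|---|---|
| 1 | $(2,-2,0)$ | $(1,-2,0)$ | $6$ | span of $(1,1,0)$ and $(0,0,1)$ |
| 2 | $(-2,4,0)$ | $(-\tfrac13,-\tfrac13,0)$ | $-\tfrac23$ | span of $(0,0,1)$ |
| 3 | $(0,0,10)$ | $(0,0,9)$ | $90$ | $\{0\}$ |

The second example shows that strong positivity of $A$ and $V^{(0)}$ alone does not ensure convergence. Let $J(x)=\tfrac12\|x\|^2$, so that $y_j=\sigma_j$, and take
$$V_0=\begin{pmatrix}2&1&0\\1&2&1\\0&1&1\end{pmatrix}$$
This matrix is positive definite, since its leading principal minors are $2$, $3$, and $1$. The first correction has $r_1=(1,1,0)$ and $\tau_1=-1$, and it gives
$$V_1=\begin{pmatrix}1&0&0\\0&1&1\\0&1&1\end{pmatrix}$$
The diagonal of $V_1-I$ is zero, so every later correction is skipped. From $x^1=(0,1,-1)$ the search direction is $-V_1x^1=0$ in every cycle. The iterates therefore remain at $x^1$, although $\tilde x=0$.

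## CONCLUDING REMARKS

The convergence theorem of reference 1 for quadratic functionals has been proved under its original hypotheses, without use of any of its intermediate results. The simplification is in the analysis of the metrics, which is reduced to the two relations in equations (3). These give the exact inverse Hessian after one cycle when $p$ equals the dimension and no correction is skipped. They also give uniform bounds on the metrics when the initial metric lies above or below the inverse Hessian. The passage from such bounds to convergence of the iterates is the usual descent argument.
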